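\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\Sch}{\mathcal S}
\newcommand{\Rel}{\mathcal R}
\newcommand{\db}{\bar\partial}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Exact Synthesis of Broadband Quasi-Static Responses\\ by Orienting a Single Planar Crystal}
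\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which responses can be approached by rotating one anisotropic crystal, possibly absorbing and dispersive, from point to point in a planar Lipschitz domain. Up to a scalar factor the crystal is described by a parameter $k$ in the unit disc; lossless hyperbolic crystals are excluded. In the quasi-static regime, the limits of Dirichlet-to-Neumann maps, as functions of $k$, correspond one-to-one to the normalized conformal holomorphic motions of the exterior. For a circular body, the only constraints on the multipole matrix are analyticity, vanishing at $k=0$, passivity and the Grunsky identities. Every response that stays admissible on a parameter disc of radius $\rho>1$ is produced \emph{exactly}, for all applied fields and all $k$ at once, by an orientation field that is locally Lipschitz away from isolated points. If $L\ge3$ and $\rho>1/\cos(\pi/L)$, a measurable field with $L$ equally spaced angles suffices, and this threshold cannot be lowered in general. For the Helmholtz equation at arbitrary wave numbers we obtain the exact multi-frequency relaxation for every closed set of at least three orientations.
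\end{abstract}

\section{Introduction}
Orientation design asks how an anisotropic material should be rotated inside a body so that the body responds to applied fields in a desired way. For transverse magnetic scattering, Semmler, Pflug and Stingl \cite{SPS} introduced a sequential global programming method that admits complex tensors and several wavelengths. They used it to design a cloaking layer from a single crystal, first with free angles and then with $L$ prescribed angles. Their theory concerns stationary points, and the quality of the designs is assessed numerically. The method has since been applied to the optics of particle systems \cite{NPS} and combined with realizability bounds \cite{TSM}. Behind such computations lies a question that a local method cannot answer: which responses can be produced at all?

Much is known for homogenized materials. Clark and Milton \cite{CM} showed that the effective tensor of a planar polycrystal, as a function of the crystal moduli, can be modelled by sequential laminates. For real tensors, planar G-closures are described in \cite{FM}, and quasiconformal maps were brought into the subject in \cite{Ne,AM}. These results concern the material at a point. For a body, the Dirichlet-to-Neumann map is analytic in the moduli and passive \cite{Mi}, which yields necessary conditions such as the cloaking bounds of \cite{CMW}. Necessary and sufficient conditions are known for planar resistor networks \cite{CIM} and for a single real metric on a disc with no bound on its anisotropy \cite{Sh}; see also \cite{Be}. We know of no such result for a continuous body made of a prescribed material over a range of frequencies.

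In this paper we give one for planar bodies made of a single crystal, in the quasi-static regime. The frequency enters through a scalar factor and an anisotropy parameter $k$ with $|k|<1$. The whole response is encoded in one function $\varphi_k$, the exterior potential produced by one uniform field. Apart from its normalization, $\varphi_k(z)$ has to be holomorphic in $k$ and $z$ and injective in $z$. We prove that there is no further constraint on limits of responses (Theorem~\ref{thm:char}). For a disc, injectivity amounts to passivity (Theorem~\ref{thm:disc}).

Our main result, Theorem~\ref{thm:exact}, removes the limit. If the conditions hold for $|k|<\rho$ with some $\rho>1$, then one orientation field has exactly the prescribed Dirichlet-to-Neumann map for all $|k|<1$. The field is locally Lipschitz except at points that accumulate only at the boundary. With a larger margin $\rho$, a measurable field with finitely many angles does the same; three angles suffice if $\rho>2$. The margin cannot be dropped in general.

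One result is not restricted to the quasi-static regime. Theorem~\ref{thm:relax} gives the H-closure, simultaneously for all $k$, of the designs with any closed set of at least three orientations. For free angles this goes back, in other variables, to \cite{CM}, and for one real crystal it falls under \cite{FM}. It follows that, for Lipschitz and H-continuous objectives, restriction to $L$ equally spaced angles costs $O(L^{-2})$ in the global optimal value.

The main external tool is S{\l}odkowski's extension theorem \cite{Sl}. We apply it repeatedly, so that each approximation error is cancelled exactly in an ever thinner boundary layer. We combine it with two kinds of cells that imitate a composite exactly for all $k$. The first uses Cellina's pyramids \cite{Ce} in an iteration of convex integration type, cf.~\cite{Ki}. The second is related to Schulgasser's assemblages \cite{Sc} and to maps with fixed boundary values as in \cite{RS}. The electrostatic reading of extremal quasiconformal maps is classical \cite{KK}.

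Section~\ref{sec:pre} fixes the model and recalls the results we quote. Section~\ref{sec:prob} introduces relaxed designs and reduces their response to $\varphi$. Section~\ref{sec:syn} contains the constructions and the main theorems. Section~\ref{sec:ex} treats the disc, a cloaking problem, and a consequence for Teichm\"uller spaces.

We identify $\R^2$ with $\C$ and write $\partial,\db$ for the Wirtinger derivatives, $J$ for the rotation by $\pi/2$, and $p\cdot q=p_1q_1+p_2q_2$ on $\C^2$. Further, $\D_\rho=\{|k|<\rho\}$, $\D=\D_1$, $\T=\partial\D$, and $\Sch$ is the set of holomorphic $m:\D\to\D$ with $m(0)=0$.

\section{Prerequisites}\label{sec:pre}
Let the design domain $\Omega\subset\C$ be a bounded Lipschitz domain, possibly with holes, and let $E=\C\setminus\overline\Omega$. In $\Omega$ the magnetic field satisfies
\begin{equation}\label{eq:helm}
\dv(B\nabla u)+\omega^2u=0,\qquad B(z)=R(\theta(z))\diag(a,b)R(\theta(z))^T,
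\end{equation}
where $R(\theta)$ is the rotation by $\theta$. We assume $ab\neq0$ and $b/a\notin(-\infty,0)$. Then there are unique $d\ne0$ and $k\in\D$ with
\[
a=d\,\frac{1-k}{1+k},\qquad b=d\,\frac{1+k}{1-k}.
\]
Both may depend on the frequency. Since we treat all $k\in\D$ at once, no dispersion law has to be specified.

\begin{definition}[texture]
A \emph{texture} is a measurable function $\nu=e^{2i\theta}:\Omega\to\T$. It is a \emph{$\Theta$-texture} if it takes values in the closed set $\Theta\subset\T$. The angles $\pi l/L$ of \cite{SPS} correspond to the set $\Theta_L$ of $L$-th roots of unity.
\end{definition}

For $\mu,\tilde\mu\in\D$ the vectors $e=\nabla(z+\mu\bar z)$ and $e^*=\nabla(\bar z+\tilde\mu z)$ form a basis of $\C^2$. Define the matrix $A=A(\mu,\tilde\mu)$ by
\begin{equation}\label{eq:A}
Ae=iJe,\qquad Ae^*=-iJe^*.
\end{equation}
For $p=xe+ye^*$ and $p'=x'e+y'e^*$ one computes
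\[
Ap\cdot p'=2(1-\mu\tilde\mu)(xy'+x'y),\qquad
\Re(Ap\cdot\bar p)=2(1-|\mu|^2)|x|^2+2(1-|\tilde\mu|^2)|y|^2 .
\]
Thus $A$ is symmetric, and it is bounded and coercive uniformly on compact subsets of $\D^2$. Also $A(0,0)=I$. Checking \eqref{eq:A} for $\theta=0$ and rotating gives
\[
B=d\,A(k\nu,k\bar\nu).
\]

We quote three groups of results. The first two are in \cite[Chapters 3 and 5]{AIM}.
\begin{itemize}
\item[(Q1)] Let $\mu\in L^\infty(\Omega)$ with $\|\mu\|_\infty<1$ be extended by zero. There is a unique $f^\mu\in H^1_{\rm loc}(\C)$ with $\db f^\mu=\mu\,\partial f^\mu$ and $f^\mu(z)=z+O(1/z)$, the \emph{principal solution} with \emph{coefficient} $\mu$. It is a quasiconformal homeomorphism, $\partial f^\mu\neq0$ a.e., and every local $H^1$ solution of the same equation is a holomorphic function of $f^\mu$. The value $f^\mu(z)$ is holomorphic in $\mu$. Its derivative at $0$ is the Cauchy transform $\mathcal C\mu(z)=\frac1\pi\int_\Omega\frac{\mu(w)}{z-w}\,d^2w$.
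\item[(Q2)] For $c<1$ the family $\{f^\mu:\|\mu\|_\infty\le c\}$ is compact for uniform convergence on $\C$, uniformly equicontinuous, and bounded in $H^1_{\rm loc}$. Within it, $\mu_n\to\mu$ in $L^1$ implies $f^{\mu_n}\to f^\mu$ uniformly. Quasiconformal changes of variables preserve null sets and finiteness of the Dirichlet integral, and they obey the chain rule.
\end{itemize}
A \emph{holomorphic motion} of $X\subset\C$ over $\D_\rho$ is a family of injections $\varphi_k:X\to\C$ such that $\varphi_0=\mathrm{id}$ and $k\mapsto\varphi_k(z)$ is holomorphic on $\D_\rho$ for each $z\in X$.
\begin{itemize}
\item[(Q3)] Every holomorphic motion of $X$ extends to a holomorphic motion of $\C$ over the same disc \cite{Sl}. A holomorphic motion of $\C$ is jointly continuous and consists of quasiconformal homeomorphisms \cite{MSS}. Their coefficients depend holomorphically on $k$ in $L^\infty(\C)$ \cite{BR}.
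\end{itemize}

\section{A general orientation design problem}\label{sec:prob}
\subsection{Relaxed designs}
\begin{definition}[relaxed design]
A \emph{relaxed design over $\D_\rho$} is a holomorphic map $k\mapsto\mu_k$ from $\D_\rho$ to the open unit ball of $L^\infty(\Omega)$ with $\mu_0=0$. Unless stated otherwise, $\rho=1$. We put
\[
\dot\mu=\partial_k\mu_k|_{k=0},\qquad f_k=f^{\mu_k},\qquad f_k^*=\overline{f_{\bar k}},\qquad A^\mu(k)=A(\mu_k,\overline{\mu_{\bar k}}).
\]
A texture $\nu$ is identified with the relaxed design $\mu_k=k\nu$.
\end{definition}

The Schwarz lemma gives $\|\mu_k\|_\infty\le|k|/\rho$. On $E$ we have $A^\mu(k)=I$, and by \eqref{eq:A},
\begin{equation}\label{eq:eig}
A^\mu(k)\nabla f_k=iJ\nabla f_k,\qquad A^\mu(k)\nabla f_k^*=-iJ\nabla f_k^*\qquad\text{a.e. in }\C .
\end{equation}
The two gradients are linearly independent a.e., and the right-hand sides are divergence free.

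\begin{definition}[response]
The \emph{response} of $\mu$ is the family of Dirichlet-to-Neumann maps $\Lambda^\mu(k)$, $k\in\D$, given by
\[
\langle\Lambda^\mu(k)\,u|_{\partial\Omega},v|_{\partial\Omega}\rangle=\int_\Omega A^\mu(k)\nabla u\cdot\nabla v
\]
for $u,v\in H^1(\Omega)$ with $\dv(A^\mu(k)\nabla u)=0$. Responses \emph{converge} if these pairings converge for every $k$ and every pair of traces.
\end{definition}

By the Lax--Milgram lemma, the Dirichlet-to-Neumann map of \eqref{eq:helm} is $d\Lambda^\nu(k)+O(\omega^2)$ as $\omega\to0$, uniformly in $\nu$ and locally uniformly in $(d,k)$. After rescaling, the response therefore describes a body that is small compared with the wavelength. Two bodies with equal responses are interchangeable in every quasi-static problem, whatever the surrounding materials.

We write $\mu^n\to\mu$ if $f^n_k\to f_k$ uniformly on $\C$ for every $k\in\D$. By (Q2) and Cauchy's estimates the convergence is then locally uniform in $k$.

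\begin{lemma}[compactness]\label{lem:comp}
Every sequence of relaxed designs has a convergent subsequence. If $\mu^n\to\mu$, then:
\begin{itemize}
\item[a)] $\dot\mu^n\to\dot\mu$ weakly$^*$ in $L^\infty(\Omega)$.
\item[b)] For every $k$, the tensors $A_n=A^{\mu^n}(k)$ H-converge to $A=A^\mu(k)$. That is, if $u_n\rightharpoonup u$ in $H^1(\Omega)$ and $\dv(A_n\nabla u_n)$ is relatively compact in $H^{-1}(\Omega)$, then $A_n\nabla u_n\rightharpoonup A\nabla u$ in $L^2$.
\item[c)] $\Lambda^{\mu^n}\to\Lambda^\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
By (Q2) and Cauchy's estimates, a subsequence of $f^n_k(z)$ converges uniformly on $\overline{\D_c}\times\C$ for each $c<1$. The limit is holomorphic in $k$ and consists of principal solutions. By (Q3) it comes from a relaxed design.

Differentiation at $k=0$ gives $\mathcal C\dot\mu^n\to\mathcal C\dot\mu$ uniformly. Applying $\db$ proves a).

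For b), let $\sigma$ be a weak limit point of $A_n\nabla u_n$. Symmetry and \eqref{eq:eig} give
\[
A_n\nabla u_n\cdot\nabla f_k^n=\nabla u_n\cdot iJ\nabla f^n_k .
\]
The div--curl lemma applies to both sides and yields $\sigma\cdot\nabla f_k=\nabla u\cdot iJ\nabla f_k=A\nabla u\cdot\nabla f_k$. In the same way $\sigma\cdot\nabla f_k^*=A\nabla u\cdot\nabla f_k^*$. Hence $\sigma=A\nabla u$. Finally, c) follows by applying b) to the solutions with a fixed trace.
\end{proof}

\subsection{Signatures}
\begin{definition}[signature, admissibility]
The \emph{signature} of $\mu$ is the family $\varphi_k=f_k|_E$. A family $\varphi$ is \emph{$\rho$-admissible} if it is a holomorphic motion of $E$ over $\D_\rho$, each $\varphi_k$ is holomorphic on $E$, and $\varphi_k(z)=z+O(1/z)$ at infinity. For $\rho=1$ we say \emph{admissible}.
\end{definition}

By \eqref{eq:eig}, the signature is the potential outside the body when the applied potential is $z$ and $E$ is filled with the matched isotropic material $dI$.

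\begin{proposition}[the signature encodes the response]\label{prop:sig}
The signatures of relaxed designs over $\D_\rho$ are exactly the $\rho$-admissible families. Two relaxed designs over $\D$ have the same response if and only if they have the same signature.
\end{proposition}

\begin{proof}
Signatures are admissible by (Q1). Conversely, extend a $\rho$-admissible family by (Q3). The coefficients of the extension vanish on $E$, and $\partial\Omega$ is a null set. They therefore form a relaxed design with the given signature.

Let $\mu,\mu'$ have the same response. Inside $\Omega$, replace $f_k$ by the $A^{\mu'}(k)$-solution with the same trace. The result solves the equation for $A^{\mu'}(k)$ in the whole plane and differs from $f'_k$ by $O(1/z)$. By coercivity it equals $f'_k$, so the signatures agree.

Now let $\mu,\mu'$ have the same signature. The maps $\Phi_k=f_k^{-1}\circ f'_k$ are quasiconformal, jointly continuous in $(k,z)$, and equal to the identity outside $\Omega$. Also $\Phi_0=\mathrm{id}$. Write $\Phi^\sharp p=D\Phi^T(p\circ\Phi)$. We claim that
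\begin{equation}\label{eq:claim}
\Phi_k^\sharp p-p\in\nabla H^1_0(\Omega)\qquad\text{for every curl-free }p\in L^2(\Omega;\C^2).
\end{equation}
Write $p=\nabla P+\sum_jc_j\nabla\log(z-z_j)$, with $P\in H^1(\C)$ of compact support and one point $z_j$ in each bounded component of $E$. The function $P\circ\Phi_k-P$ lies in $H^1(\C)$ and vanishes outside $\Omega$, so it lies in $H^1_0(\Omega)$. The quotient $(\Phi_k(z)-z_j)/(z-z_j)$ has no zeros on $\D\times\overline\Omega$ and equals $1$ for $k=0$. It thus has a continuous logarithm vanishing for $k=0$. By continuity in $k$ this logarithm vanishes on $\partial\Omega$, so it also lies in $H^1_0(\Omega)$. This proves \eqref{eq:claim}.

Let $u$ be an $A^\mu(k)$-solution. Split $\nabla u=p+q$, where $p$ and $q$ are pointwise multiples of $\nabla f_k$ and $\nabla f_k^*$. Both lie in $L^2$, and $A^\mu(k)\nabla u=iJ(p-q)$. Hence $p+q$ and $p-q$ are curl free. By \eqref{eq:claim},
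\[
p':=\Phi_k^\sharp p=p+\nabla w_1,\qquad q':=\Phi_{\bar k}^\sharp q=q+\nabla w_2,\qquad w_1,w_2\in H^1_0(\Omega).
\]
By the chain rule, $p'$ and $q'$ are multiples of $\nabla f'_k$ and $\nabla {f'_k}^*$. So $u'=u+w_1+w_2$ satisfies
\[
A^{\mu'}(k)\nabla u'=iJ(p'-q')=A^\mu(k)\nabla u+iJ\nabla(w_1-w_2).
\]
The last term is orthogonal to $\nabla H^1(\Omega)$. Thus $u'$ is an $A^{\mu'}(k)$-solution with the same Cauchy data as $u$.
\end{proof}

For admissible $\varphi$ we denote by $\Lambda^\varphi$ the common response of the relaxed designs with signature $\varphi$.

\begin{remark}[explicit form]
Let $\Omega$ be simply connected, and let $\partial_\tau$ be the counterclockwise tangential derivative. By \eqref{eq:eig}, for every polynomial $h$,
\[
\Lambda^\varphi(k)(h\circ\varphi_k)=-i\partial_\tau(h\circ\varphi_k),\qquad
\Lambda^\varphi(k)\,\overline{h\circ\varphi_{\bar k}}=i\partial_\tau\overline{h\circ\varphi_{\bar k}} .
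\]
These formulas determine $\Lambda^\varphi(k)$. This follows from the splitting $\nabla u=p+q$ and the density of polynomials in the Bergman space of a Jordan domain.
\end{remark}

\section{Synthesis}\label{sec:syn}
All constructions rest on the following observation. If $\Phi$ is quasiconformal and equals the identity outside an open set $U\subset\Omega$, then $f^\mu\circ\Phi$ is again a principal solution, and it agrees with $f^\mu$ outside $U$. The difficulty is to choose maps $\Phi_k$ that lead to the \emph{same} texture for every $k$.

\subsection{Homogeneous cells}
\begin{lemma}[exact replacement of a homogeneous composite]\label{lem:hom}
Let the relaxed design $\mu$ satisfy $\mu_k=m(k)$ on an open set $U\subset\Omega$, where $m\in\Sch$ and $m'(0)$ is an interior point of $\conv\Theta$. Then there is a measurable $\nu:U\to\Theta$ such that replacing $\mu_k$ by $k\nu$ on $U$ leaves $f_k$ unchanged outside $U$ for all $k\in\D$.
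\end{lemma}

\begin{proof}
Choose $\nu_1,\dots,\nu_N\in\Theta$ whose convex hull $\Pi$ contains $\gamma=m'(0)$ in its interior. We describe one step and then iterate it.

Write $m=km_1$, so that $|m_1|\le1$ and $m_1(0)=\gamma$. Choose $\alpha\in\T$ with $\bar\alpha^2m_1'(0)\ge0$ and set
\[
\psi=\alpha(k-\bar\gamma m)+\bar\alpha(m_1-\gamma).
\]
This function is holomorphic on $\D$, with $\psi(0)=0$ and
\[
|\psi'(0)|=|\alpha(1-|\gamma|^2)+\bar\alpha m_1'(0)|\ge1-|\gamma|^2 .
\]
Expanding gives
\[
\psi-m\bar\psi=\alpha k(1-|m_1|^2)+\bar\alpha m_1(1-|k|^2)-\bar\alpha\gamma(1-|m|^2).
\]
Since $|m|\le\min(|k|,|m_1|)$, the function $\xi=(\psi-m\bar\psi)/(1-|m|^2)$ satisfies
\begin{equation}\label{eq:xi}
|\xi|\le3,\qquad \xi+m\bar\xi=\psi\qquad\text{on all of }\D .
\end{equation}

Put $t=(1-|\gamma|^2)/16$ and $c_j=t(\nu_j-\gamma)/\psi'(0)$. Then $|c_j|\le1/8$, and $0$ is interior to the convex hull of the $c_j$. The pyramid $\max\{0,\min_j(1+2\Re(\bar c_jz))\}$ is therefore supported in a compact polygon. Cover almost all of $U$ by disjoint homothetic copies of this polygon, and place the correspondingly scaled pyramid on each. We obtain a real function $g$ that vanishes outside $U$ and has Lipschitz constant at most $1/4$. It is affine on each of countably many open triangles that fill $U$ up to a null set, and on each of them $\db g$ is one of the $c_j$.

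Let $\Phi_k(z)=z+\xi(k)g(z)$. By \eqref{eq:xi} this is a perturbation of the identity with Lipschitz constant at most $3/4$. So $\Phi_k$ is an orientation preserving bi-Lipschitz map, it preserves $U$, and
\[
\Phi_k+m\overline{\Phi_k}=z+m\bar z+\psi g .
\]
On $U$, $f_k$ is a holomorphic function of $z+m\bar z$. On a triangle where $\db g=c_j$, the coefficient of $f_k\circ\Phi_k$ is thus
\[
\hat m=\frac{m+\psi c_j}{1+\psi\bar c_j}.
\]
As the orientation is preserved, $|m+\psi c_j|<|1+\psi\bar c_j|$. Hence $\hat m\in\Sch$, and
\begin{equation}\label{eq:step}
\hat m'(0)=\gamma+\psi'(0)\,\db g=\gamma+t(\nu_j-\gamma)
\end{equation}
is again interior to $\Pi$. The mean of $\hat m'(0)$ over $U$ is $\gamma$, because $\int\db g=0$.

Now apply the step on all triangles, and repeat. In each generation the perturbations live on disjoint sets, so their sum again has Lipschitz constant at most $3/4$. We obtain relaxed designs $\mu^n$ whose principal solutions equal $f_k$ outside $U$. On $U$ the functions $\gamma_n=\dot\mu^n$ form a martingale with values in $\Pi$, so they converge a.e.\ to some $\nu$. By \eqref{eq:step},
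\[
|\gamma_{n+1}-\gamma_n|\ge(1-|\gamma_n|)^2/16 .
\]
Therefore $|\nu|=1$, and $\nu\in\Pi\cap\T\subset\Theta$ a.e. For a.e.\ $z\in U$, the functions $k\mapsto\mu^n_k(z)/k$ are bounded by $1$ and their values at $0$ tend to $\nu(z)$. By Montel's theorem and the maximum principle they tend to the constant $\nu(z)$. Thus $\mu_k^n\to k\nu$ a.e.\ on $U$, and (Q2) completes the proof.
\end{proof}

\subsection{Relaxation and realizable responses}
Let $\Rel(\Theta)$ be the convex set of relaxed designs with $\dot\mu\in\conv\Theta$ a.e. The set $\Rel(\T)$ contains all relaxed designs.

\begin{theorem}[multi-frequency relaxation]\label{thm:relax}
Let $\Theta\subset\T$ be closed with at least three points. The limits of sequences of $\Theta$-textures are exactly the elements of $\Rel(\Theta)$. Consequently, the simultaneous H-limits for all $k\in\D$ are exactly the families $A^\mu(k)$ with $\mu\in\Rel(\Theta)$.
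\end{theorem}

\begin{proof}
By Lemma~\ref{lem:comp}, $\Rel(\Theta)$ is sequentially compact, so it contains all limits. Conversely, let $\mu\in\Rel(\Theta)$ and fix an interior point $\gamma_0$ of $\conv\Theta$. Intersect $\Omega$ with the open squares of a grid of width $h<1$. On each resulting cell $U$ set
\[
\mu^h_k=\frac{1-h}{|U|}\int_U\mu_k+hk\gamma_0 .
\]
Then $\mu^h_k\to\mu_k$ in $L^1$, and so $\mu^h\to\mu$ by (Q2). Applying Lemma~\ref{lem:hom} on each cell gives a $\Theta$-texture whose principal solutions agree with those of $\mu^h$ on the grid lines. By equicontinuity these textures also converge to $\mu$. The last assertion follows from Lemma~\ref{lem:comp} and the uniqueness of H-limits.
\end{proof}

The set of angles thus constrains only the first Taylor coefficient in $k$. For finitely many frequencies the admissible set is finite-dimensional at each point. Let $\kappa_0=0,\kappa_1,\dots,\kappa_M$ list zero, the relevant values of $k$ and their conjugates, without repetition. Put $w_0=\dot\mu(z)$ and $w_j=\mu_{\kappa_j}(z)/\kappa_j$. By Pick's theorem the conditions are
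\[
\left[\frac{1-w_i\bar w_j}{1-\kappa_i\bar\kappa_j}\right]_{i,j=0}^M\succeq0,\qquad w_0\in\conv\Theta .
\]

\begin{corollary}[cost of discrete angles]\label{cor:L}
Let $\mathcal J$ be a real functional of the tensor fields $d_jA^\mu(k_j)$, $j=1,\dots,N$, that is continuous under H-convergence. For $\Theta$ as in Theorem~\ref{thm:relax}, its infimum $\mathcal J_\Theta$ over $\Theta$-textures equals its minimum over $\Rel(\Theta)$. If $\mathcal J$ is also Lipschitz with respect to the $L^\infty$ norm of the tensors, then
\[
0\le\mathcal J_{\Theta_L}-\mathcal J_{\T}\le CL^{-2}\qquad(L\ge3).
\]
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:relax} and compactness. For any texture $\nu$, the design $k\cos(\pi/L)\nu$ lies in $\Rel(\Theta_L)$. Its tensors differ from those of $\nu$ by $O(L^{-2})$ in $L^\infty$.
\end{proof}

The corollary holds at arbitrary wave numbers. It applies to the extinction and tracking functionals of \cite{SPS}, without the filter term, provided the state equations have uniformly bounded solution operators over all relaxed designs. Indeed, Lemma~\ref{lem:comp}\,b) then gives weak convergence of states and fluxes, and the resolvent identity gives the Lipschitz bound.

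\begin{theorem}[realizable responses]\label{thm:char}
The map $\varphi\mapsto\Lambda^\varphi$ is a bijection from the admissible families onto the set of limits of responses of textures.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:comp} and Theorem~\ref{thm:relax} with $\Theta=\T$, these limits are the responses of relaxed designs. Now apply Proposition~\ref{prop:sig}.
\end{proof}

\subsection{Ring cells}
The textures of Lemma~\ref{lem:hom} are merely measurable. Regular ones come from a second kind of cell.

Let $T$ be a translated and scaled copy of the rectangle $(-M,M)\times(-1,1)$, $M\ge2$. Let $I_T$ be the corresponding copy of the slit $[1-M,M-1]\times\{0\}$. Map the ring domain $T\setminus I_T$ conformally onto a cylinder,
\[
\zeta=s+it:\ T\setminus I_T\to(0,\ell)\times\R/2\pi\mathbb Z,\qquad s=0\text{ on }I_T,\quad s=\ell\text{ on }\partial T .
\]
Put $q_T=\overline{\zeta'}/\zeta'$. This is the square of the complex number representing $\nabla s/|\nabla s|$.

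In the model rectangle, consider the two halves $\{|x_1|<M-1,\ 0<\pm x_2<1\}$. There $s/\ell-|x_2|$ is harmonic, bounded by $1$, and zero on the horizontal sides. Its gradient therefore decays exponentially away from the ends, and
\begin{equation}\label{eq:thin}
\frac1{|T|}\int_T|q_T+1|\le\frac CM .
\end{equation}

\begin{lemma}[exact replacement in a ring cell]\label{lem:ring}
Let the relaxed design $\mu$ satisfy $\mu_k=m(k)q_T$ on $T\subset\Omega$, where $m:\D_\rho\to\D$ is holomorphic, $\rho>1$ and $m(0)=0$. There is a real-analytic increasing bijection $\vartheta:[0,\ell]\to[0,2\pi]$ such that replacing $\mu_k$ on $T$ by $k\nu$, with
\[
\nu=e^{i\vartheta(s)}q_T,
\]
leaves $f_k$ unchanged outside $T$ for all $k\in\D$.
\end{lemma}

\begin{proof}
The function $p=(1+m)/(1-m)$ is holomorphic near $\overline\D$, with $\Re p>0$ and $p(0)=1$. Define $\vartheta$ by
\[
\frac s\ell=\frac1{2\pi}\int_0^{\vartheta(s)}\Re p(e^{-i\tau})\,d\tau,
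\qquad\text{and put}\qquad
S_k(s)=\int_0^s\frac{1+ke^{i\vartheta(r)}}{1-ke^{i\vartheta(r)}}\,dr .
\]
The Schwarz integral formula gives $S_k(\ell)=\ell p(k)$ for all $k\in\D$. Since $\Re S_k'>0$, the maps
\[
F_k(s+it)=p(k)s+it,\qquad H_k(s+it)=S_k(s)+it
\]
are diffeomorphisms from the closed cylinder of length $\ell$ onto that of length $\ell\Re p(k)$. They agree on both boundary circles. A map $S(s)+it$ has coefficient $(S'-1)/(S'+1)$, so their coefficients are $m(k)$ and $ke^{i\vartheta(s)}$.

Let $\Phi_k=\zeta^{-1}\circ F_k^{-1}\circ H_k\circ\zeta$ on $T\setminus I_T$, and $\Phi_k=\mathrm{id}$ elsewhere. Since $\zeta^{-1}$ extends continuously to the closed cylinder, $\Phi_k$ is a homeomorphism. It is quasiconformal off finitely many segments, hence quasiconformal. On $T\setminus I_T$ we have $f_k=h\circ F_k\circ\zeta$ with $h$ conformal. So $f_k\circ\Phi_k=h\circ H_k\circ\zeta$ has coefficient $k\nu$ there.
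\end{proof}

\subsection{Exact synthesis}
It remains to decompose a given relaxed design into cells without changing its signature.

\begin{lemma}[exact decomposition into cells]\label{lem:glue}
Let $1<\rho'<\rho$ and let $\varphi$ be $\rho$-admissible. There are a locally finite tiling of $\Omega$ by axis-parallel rectangles $T$ and a relaxed design $\mu$ over $\D_{\rho'}$ with signature $\varphi$ such that $\mu_k=m_T(k)q_T$ on each $T$. The same holds with $q_T$ replaced by $1$.
\end{lemma}

\begin{proof}
Fix $\rho=\rho_0>\rho_1>\dots>\rho'$. Let $X_0=\emptyset$, and let $X_n$ be the union of the closed dyadic squares of side $2^{-n}$ contained in $\Omega$. We construct relaxed designs $\mu^n$ over $\D_{\rho_n}$ such that
\begin{itemize}
\item $\mu^n$ has signature $\varphi$,
\item on $X_n$ it has the required form, with finitely many tiles,
\item on $X_{n-1}$ it agrees with $\mu^{n-1}$.
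\end{itemize}
Proposition~\ref{prop:sig} provides $\mu^0$.

Let $\mu^{n-1}$ be given, with principal solutions $f_k$. If $X_n$ is empty there is nothing to do. Otherwise, joint continuity and compactness give
\[
\delta:=\min_{|k|\le\rho_n}\dist\big(f_k(X_n),f_k(\partial\Omega)\big)>0 .
\]
As $f_k$ is a homeomorphism, also $\dist(f_k(X_n),\varphi_k(E))\ge\delta$.

Cut $X_n\setminus X_{n-1}$ into small squares $Q$, and cut each $Q$ into $M$ congruent horizontal rectangles $T$. Put
\[
\tilde\mu_k=-\frac{q_T}{|Q|}\int_Q\mu^{n-1}_k\quad\text{on }T\subset Q,\qquad\tilde\mu_k=\mu^{n-1}_k\quad\text{elsewhere}.
\]
For the second version, use the mean over $Q$ itself. In both cases $\tilde\mu$ is a relaxed design over $\D_{\rho_{n-1}}$.

Let the squares shrink and $M\to\infty$. By \eqref{eq:thin}, $\tilde\mu_k\to\mu_k^{n-1}$ in $L^1$. By Cauchy's estimates this is uniform for $|k|\le\rho_n$, and there all coefficients are bounded by $\rho_n/\rho_{n-1}<1$. Using (Q2) and compactness in $k$, we can thus arrange that the principal solutions $g_k$ of $\tilde\mu_k$ satisfy
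\[
|g_k-f_k|<\delta\quad\text{on }\C,\qquad|k|\le\rho_n .
\]
Then $g_k(X_n)$ and $\varphi_k(E)$ are disjoint. Hence
\[
z\mapsto\begin{cases}g_k(z),&z\in X_n,\\ \varphi_k(z),&z\in E,\end{cases}
\]
is a holomorphic motion of $X_n\cup E$ over $\D_{\rho_n}$. Extend it to $\C$ by (Q3), and let $\mu^n$ be the family of its coefficients. This design equals $\tilde\mu$ a.e.\ on $X_n$, and its signature is exactly $\varphi$. The induction is complete.

Define $\mu=\mu^n$ on $X_n$. This family is holomorphic in $k$ for a.e.\ $z$ and bounded by $|k|/\rho'$, so it is a relaxed design over $\D_{\rho'}$. Since $\mu^n_k\to\mu_k$ a.e., its signature is $\varphi$ by (Q2). Every compact subset of $\Omega$ lies in the interior of some $X_n$, so the tiling is locally finite.
\end{proof}

\begin{theorem}[exact synthesis]\label{thm:exact}
Let $\Omega$ be a bounded Lipschitz domain and let $\varphi$ be $\rho$-admissible for some $\rho>1$.
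\begin{itemize}
\item[a)] There is a texture $\nu$ with
\[
\Lambda^\nu(k)=\Lambda^\varphi(k)\qquad\text{for all }k\in\D .
\]
It is real-analytic off a locally finite union of segments, and locally Lipschitz off a set without accumulation points in $\Omega$.
\item[b)] If $\overline{\D_{1/\rho}}$ lies in the interior of $\conv\Theta$, the same identity holds for a measurable $\Theta$-texture. In particular, $L\ge3$ equally spaced angles suffice if $\rho>1/\cos(\pi/L)$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Take the first design of Lemma~\ref{lem:glue}, enumerate its tiles, and apply Lemma~\ref{lem:ring} to one tile after another. No step changes the signature. For each $k\in\D$ the coefficients are bounded by $|k|$ and converge a.e.\ to $k\nu$, where $\nu$ is a texture. By (Q2), $\nu$ has signature $\varphi$. Proposition~\ref{prop:sig} gives the identity.

On $T\setminus I_T$ the texture is real-analytic. By reflection and Hopf's lemma, it is smooth up to $\partial T$ and up to each side of $I_T$, except at the four corners and the two tips of the slit. On these boundaries $e^{i\vartheta(s)}=1$. So $\nu=-1$ on the horizontal pieces and $\nu=1$ on the vertical ones, and the values from both sides match. Hence $\nu$ is locally Lipschitz away from the corners and tips of all tiles.

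b) Choose $\rho'\in(1,\rho)$ such that $\overline{\D_{1/\rho'}}$ still lies in the interior of $\conv\Theta$. Take the second design of Lemma~\ref{lem:glue}. The Schwarz lemma gives $|m_T'(0)|\le1/\rho'$, so Lemma~\ref{lem:hom} applies on every tile. Conclude as in a). The polygon $\conv\Theta_L$ has inradius $\cos(\pi/L)$.
\end{proof}

\section{Examples}\label{sec:ex}
We first restate the theorems for a circular body in terms of measurable quantities and show that the margins are needed. We then solve a cloaking problem globally and record a consequence in complex analysis. The unit disc of the $z$-plane is denoted by $\Delta$.

\subsection{Multipole response of a disc}
Let $\Omega=\Delta$, surrounded by the matched material. Let $P_m$ be the $m$-th Faber polynomial of $\varphi_k$, defined by $P_m(\varphi_k(z))=z^m+O(1/z)$. By \eqref{eq:eig}, the applied potential $z^m/\sqrt m$ produces the total potential $P_m\circ f_k/\sqrt m$. The \emph{multipole matrix} $G(k)$ is defined by
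\[
\frac{P_m(\varphi_k(z))}{\sqrt m}=\frac{z^m}{\sqrt m}+\sum_{n\ge1}G_{mn}(k)\frac{z^{-n}}{\sqrt n},\qquad|z|>1 .
\]
The applied potentials $\bar z^m/\sqrt m$ are scattered in the same way with the matrix $\overline{G(\bar k)}$.

\begin{theorem}[realizable multipole matrices]\label{thm:disc}
A family of matrices $G(k)$, $k\in\D$, is an entrywise limit of multipole matrices of textures if and only if the following conditions hold on $\D$:
\begin{itemize}
\item[a)] The entries are holomorphic in $k$, and $G(0)=0$.
\item[b)] $\|G(k)\|_{\ell^2\to\ell^2}\le1$ (passivity).
\item[c)] With $\varphi_k(z)=z+\sum_nG_{1n}(k)z^{-n}/\sqrt n$, the Grunsky identities
\begin{equation}\label{eq:gr}
\frac{\varphi_k(z)-\varphi_k(w)}{z-w}=\exp\Big(-\sum_{m,n\ge1}\frac{G_{mn}(k)}{\sqrt{mn}}\,z^{-m}w^{-n}\Big)
\end{equation}
hold in the sense of formal power series.
\end{itemize}
If the conditions hold on $\D_\rho$ with $\rho>1$, then $G$ is exactly the multipole matrix of a texture as in Theorem~\ref{thm:exact}.
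\end{theorem}

\begin{proof}
For a relaxed design, a) follows from (Q1), and c) is the classical relation between Faber polynomials and Grunsky coefficients \cite[Section 3.1]{Po}. In particular $G$ is symmetric. For a finite sequence $x$ let $u=\sum_mx_mP_m\circ f_k/\sqrt m$. For $r>1$, Green's formula gives
\[
0\le\Re\int_{|z|<r}A^\mu(k)\nabla u\cdot\nabla\bar u=2\pi\sum_n\big(|x_n|^2r^{2n}-|(Gx)_n|^2r^{-2n}\big).
\]
Letting $r\to1$ proves b). All three conditions pass to entrywise limits, a) by Vitali's theorem.

Conversely, let the conditions hold on $\D_\rho$, $\rho\ge1$. By b) the entries are bounded by $1$. So both series converge for $|z|,|w|>1$, and $\varphi_k(z)$ is holomorphic in both variables. As in Grunsky's univalence criterion, the right-hand side of \eqref{eq:gr} has no zeros, so $\varphi_k$ is injective. Thus $\varphi$ is $\rho$-admissible. By \eqref{eq:gr}, every relaxed design with this signature has multipole matrix $G$, and the entries depend continuously on the signature. Theorems~\ref{thm:relax} and~\ref{thm:exact} finish the proof.
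\end{proof}

For instance, let $b_1,b_2,\dots$ be holomorphic on $\D_\rho$, $\rho>1$, with $b_n(0)=0$ and $\sum_nn|b_n|\le1$. Then $z+\sum_nb_n(k)z^{-n}$ is injective on $|z|>1$. Under this one smallness condition, the spectra of all multipoles excited by the applied potential $z$ can be prescribed independently and exactly.

For the dipole alone no margin is needed: \emph{the functions $G_{11}$ of textures are exactly the elements of $\Sch$.} Necessity follows from a) and b). For sufficiency, the constant design $m\in\Sch$ has signature $z+m(k)/z$. It is already a texture if $|m'(0)|=1$, and otherwise Lemma~\ref{lem:hom} applies.

\begin{proposition}[necessity of the margins]
Let $\Omega=\Delta$.
\begin{itemize}
\item[a)] Some admissible family is not the signature of any texture.
\item[b)] If $L\ge3$ and $1<\rho<1/\cos(\pi/L)$, some $\rho$-admissible family is not even a limit of signatures of $\Theta_L$-textures.
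\end{itemize}
\end{proposition}

\begin{proof}
a) By \cite{BLMM} there is a uniquely infinitesimally extremal $\mu_*\in L^\infty(\Delta)$ of norm $1$ whose modulus is not a.e.\ constant. This means that $\mu_*$ is the only $\nu$ with $\|\nu\|_\infty\le1$ and $\int\nu h=\int\mu_*h$ for all integrable holomorphic $h$. Suppose that a texture $\nu$ has the same signature as $k\mu_*$. Differentiation at $k=0$ gives $\mathcal C\nu=\mathcal C\mu_*$ on $E$. So the integrals agree for polynomials $h$, and by density for all $h$. Hence $\nu=\mu_*$, a contradiction.

b) Take $\varphi_k(z)=z+e^{i\pi/L}k/(\rho z)$. Here $G_{11}'(0)=e^{i\pi/L}/\rho$, which is not in $\conv\Theta_L$. For a texture, $G_{11}'(0)$ is the mean of $\nu$, by (Q1).
\end{proof}

\subsection{Cloaking of an absorbing particle}
Signatures can also certify global optimality. As in \cite{SPS}, let $\Omega=\{r<|z|<1\}$ surround a particle $D=\{|z|<r\}$ with tensor $\beta I$, $\Im\beta\ne0$. Let the background be $I$. We assume that the crystal is lossless and matched, that is, $d=1$ and $0<k<1$, and we put $K=(1+k)/(1-k)$. Let $u_j=x_j+o(1)$, $j=1,2$, be the quasi-static potentials in the plane. The absorption, averaged over the direction of the applied field, is proportional to
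\[
W(\nu)=|\Im\beta|\int_D|\nabla u_1|^2+|\nabla u_2|^2 .
\]
The proof below combines the standard spectral representation for two-phase media with the Harnack argument behind Astala's area distortion theorem \cite{As}.

\begin{proposition}[globally optimal coating]\label{prop:cloak}
Let $\lambda=(\beta+1)/(\beta-1)$ satisfy $3(\Re\lambda)^2-(\Im\lambda)^2\ge1$. Then every texture satisfies
\[
W(\nu)\ge\frac{8\pi|\Im\beta|}{|\beta+1|^2}\,r^{2K},
\]
with equality if and only if $\nu=z/\bar z$ a.e.
\end{proposition}

\begin{proof}
For real $k$, \eqref{eq:eig} gives $Df_k\,A^\nu(k)\,Df_k^T=(\det Df_k)I$. Hence $u_j=v_j\circ f_k$, where $v_j$ is the potential of the uncoated particle $D'=f_k(D)$. As $f_k$ is conformal on $D$, the Dirichlet integrals over $D$ and $D'$ agree.

Let $P$ be the orthogonal projection of $L^2(\R^2;\C^2)$ onto gradients, and let $N$ be the compression of $2P-I$ to $L^2(D';\C^2)$. Then $N$ is self-adjoint, $\|N\|\le1$ and $JN=-NJ$. On $D'$ the equation for $v_j$ reads
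\[
\nabla v_j=\frac2{\beta-1}(\lambda+N)^{-1}\nabla x_j .
\]
Let $\sigma$ be the spectral measure of $N$ for $\nabla x_1$. It has mass $|D'|$. Since $\nabla x_2=J\nabla x_1$,
\[
\frac{W(\nu)}{|\Im\beta|}=\frac4{|\beta-1|^2}\int_{-1}^1\frac{2(|\lambda|^2+s^2)}{|\lambda^2-s^2|^2}\,d\sigma(s)\ge\frac{8|D'|}{|\beta+1|^2}.
\]
Here we used that the integrand is at least $2/|\lambda|^2$ whenever $s^2\le3(\Re\lambda)^2-(\Im\lambda)^2$.

For all $\kappa\in\D$, the area theorem gives
\[
\pi r^2|\partial f_\kappa(0)|^2\le|f_\kappa(D)|\le|f_\kappa(\Delta)|\le\pi .
\]
So $h(\kappa)=-\log(r|\partial f_\kappa(0)|)$ is a nonnegative harmonic function with $h(0)=\log(1/r)$. Harnack's inequality yields $h(k)\le Kh(0)$. Hence $|D'|\ge\pi r^{2K}$, which proves the bound.

For $\nu=z/\bar z$ we have $f_k=z|z|^{K-1}$ in $\Omega$. Then $D'$ is a disc of radius $r^K$, on which $\nabla v_j=2\nabla x_j/(\beta+1)$, and equality holds. Conversely, equality forces $h(k)=Kh(0)$, and thus $h(\kappa)=h(0)\Re\frac{1+\kappa}{1-\kappa}$. Differentiating at $0$ and using (Q1), we find
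\[
\Re\frac1\pi\int_\Omega\frac{\nu}{z^2}=2\log\frac1r=\frac1\pi\int_\Omega\frac1{|z|^2}.
\]
Therefore $\nu=z/\bar z$ a.e.
\end{proof}

The particle of \cite{SPS}, $\beta=(0.1+2i)^{-2}$, satisfies the hypothesis, with $3(\Re\lambda)^2-(\Im\lambda)^2\approx1.09$. The computation there uses an unmatched crystal, one direction of incidence and a finite wavelength, so the proposition does not solve that instance.

\subsection{Holomorphic discs in Teichm\"uller space}
Theorem~\ref{thm:exact} says that, after an arbitrarily small loss of radius, S{\l}odkowski's extension can be chosen with a coefficient that is \emph{linear} in $k$. This carries over to Riemann surfaces.

\begin{corollary}[straightening of holomorphic discs]
Let $Y$ be a hyperbolic Riemann surface and $\rho>1$. Let $\tau$ be a holomorphic map from $\D_\rho$ to the Teichm\"uller space of $Y$ that sends $0$ to the base point. Then there is a Beltrami differential $\nu$ on $Y$ with $|\nu|=1$ a.e.\ and $\tau(k)=[k\nu]$ for all $k\in\D$.
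\end{corollary}

\begin{proof}
By the lifting theorem of \cite{EKK}, $\tau(k)=[\mu_k]$ for a holomorphic family of Beltrami differentials over $\D_\rho$ with $\mu_0=0$. Cover almost all of $Y$ by countably many disjoint closed coordinate discs. On each of them $\mu$ is a relaxed design over $\D_\rho$, and Theorem~\ref{thm:exact} gives a texture $\nu$ with the same signature. The map $(f^{\mu_k})^{-1}\circ f^{k\nu}$ is the identity outside the disc and pulls $\mu_k$ back to $k\nu$. So replacing $\mu_k$ by $k\nu$ on finitely many discs preserves the Teichm\"uller class. The class is also preserved under a.e.\ convergence with the uniform bound $|k|<1$, because the normalized solutions on the universal cover then converge up to the boundary.
\end{proof}

\section{Concluding Remarks}
For one planar crystal in the quasi-static regime, the realizability of a broadband response can be read off from the response itself. Admissibility is necessary and sufficient for approximation, and any margin $\rho>1$ gives an exact design.

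Several restrictions remain. At positive wave numbers we have proved only Theorem~\ref{thm:relax} and Corollary~\ref{cor:L}. The exact constructions do not carry over, because our changes of variables do not preserve the term $\omega^2u$. The tiles in Theorem~\ref{thm:exact} accumulate at $\partial\Omega$, and we give no bound on the number of tiles needed for a prescribed accuracy. Finally, we do not know which responses without a margin are attained exactly, or how to characterize the limits of $\Theta_L$-textures by their boundary data alone.

\end{document}
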